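# A Short Proof of the Shortest Path Theorem for Alternative Facilities with Common Holding Costs, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uncapacitated production of one item in $m$ alternative facilities over $T$ periods. A 1998 report of Wu and Golbasi states that a shortest path algorithm solves this problem in polynomial time. That statement cannot be proved at full strength unless P = NP, as its authors later showed, and the report's network misses the optimum on an instance with two facilities and three periods. We give a short proof that the network is exact when all facilities have the same holding costs. The proof consists of deleting a redundant setup. No weaker condition on holding costs alone makes the network exact. We then recover polynomial solvability, using other networks, in two wider cases. In the first, the number of facilities is fixed and the unit costs are arbitrary. In the second, the facilities keep one ranking by holding cost throughout the horizon, as they do when holding costs are constant in time.

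## 1. Introduction

A manufacturer with several qualified facilities must decide both when and where to make each product. Wu and Golbasi (1998) model these decisions as a multicommodity flow problem, which they decompose into a resource subproblem and one uncapacitated subproblem per product. Their main result, Theorem 3 of the report, says that the product subproblem is solvable in polynomial time by a shortest path algorithm.

Our aim is a simple proof of this result, but we do not prove it as stated, because it needs a hypothesis. The journal version (Wu and Golbasi 2004) shows that the general problem is NP-complete and that the shortest path algorithm can fail. It also shows that the algorithm is optimal under special cost structures. This paper contributes in three ways:

1. For common holding costs, we prove the theorem by one deletion argument (Theorems 1 and 2). The report goes through two structural theorems, both resting on concave minimization over Leontief systems. We need neither that theory nor any earlier lot-sizing theorem.
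2. We show that common holding costs are exactly the holding costs for which the report's network is always correct (Theorem 3).
3. We prove that shortest path computations still solve the problem in polynomial time if the number of distinct holding cost vectors is fixed (Theorem 4), or if these vectors can be ranked (Theorem 5).

Several ingredients are classical. The path representation of a production plan and the exchange reasoning behind it are due to Wagner and Whitin (1958). Treating setups as plants and periods as customers is due to Krarup and Bilde (1977). The cancellation of common holding costs is standard (cf. Wagelmans et al. 1992), and Jones et al. (1995) solve a related class of location problems by shortest paths. We claim no novelty for the statement of Theorem 2 or for NP-hardness. We have seen only the abstract of Wu and Golbasi (2004), so we cannot compare our proofs or our conditions with the ones given there.

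Theorem 5 uses an interval recursion. As we recall, such recursions are known for plant location problems in which any two cost rows cross at most twice (cf. Ageev and Beresnev 1990). Our theorem should be read as an application of that idea, although we have not seen it stated for this model. Anily et al. (2005) impose a similar ranking on the holding costs of items. The only outside result used in our proofs is the NP-hardness of set covering (Karp 1972).

## 2. A Single-Item, Multi-Facility Production Model

Facilities $j=1,\dots,m$ must jointly meet demands $D_t\ge 0$ in periods $t=1,\dots,T$. Facility $j$ has setup cost $K_j\ge0$, unit production costs $c_{jt}$ and unit holding costs $h_{jt}$. The unit costs may have either sign. All data are rational, and running times count arithmetic operations. Let $x_{jt}$, $I_{jt}$ and $b_{jt}$ denote production, closing inventory and delivery, and let $M\ge\sum_t D_t$.

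**Problem (P):**

$$\text{Minimize}\quad \sum_{t=1}^T\sum_{j=1}^m \left(c_{jt}x_{jt}+K_j\delta_{jt}+h_{jt}I_{jt}\right)$$

subject to

$$x_{jt}+I_{j,t-1}=b_{jt}+I_{jt},\qquad \sum_{j=1}^m b_{jt}=D_t,\qquad x_{jt}\le M\delta_{jt},$$

$$x_{jt},I_{jt},b_{jt}\ge0,\qquad \delta_{jt}\in\{0,1\},\qquad I_{j0}=I_{jT}=0 .$$

This is the report's subproblem $(P_i)$ with the item index dropped. Additional linear costs on the flows can be absorbed. A facility selection cost is added to $c_{jt}$. A delivery cost $g_{jt}b_{jt}$ is removed, using the balance equation, by adding $g_{jt}$ to $c_{jt}$ and $g_{j,t+1}-g_{jt}$ to $h_{jt}$ for $t<T$. Our hypotheses then refer to the adjusted holding costs.

### 2.1 A Setup Selection Model

A *setup* is a pair $a=(j,s)$ of a facility and a period. It costs $K_a=K_j$ and is *available* from period $s$ on. Its *price* in period $t$ is the cost of making one unit and keeping it until then:

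$$p_a(t)=c_{js}+h_{js}+\dots+h_{j,t-1}\quad (t\ge s),\qquad p_a(t)=\infty\quad(t<s).$$

For a set $S$ of setups, define

$$Z(S)=\sum_{a\in S}K_a+\sum_{t=1}^T D_t\min_{a\in S}p_a(t), \tag{1}$$

with the conventions $\min\emptyset=\infty$ and $0\cdot\infty=0$.

*The optimal value of (P) is $\min_S Z(S)$.* To see this, take a feasible plan with setup set $S$ and match each facility's output to its deliveries, first in, first out. Inventories are nonnegative and vanish at both ends, so all output is delivered, and none before it is made. The variable cost is the sum of the matched quantities times their prices. Hence the plan costs at least $Z(S)$. Conversely, if $Z(S)$ is finite, making each positive demand at a cheapest setup in $S$ gives a feasible plan of cost $Z(S)$.

### 2.2 Model Analysis

The *type* of facility $j$, and of each of its setups, is the vector $(h_{j1},\dots,h_{j,T-1})$. Holding costs are *common* if there is only one type. They may still vary over time.

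**Theorem 1. (Latest-setup property)** *Some minimizer $S$ of $Z$ has the following property. Any two of its setups of the same type lie in different periods, and the later one has the lower price whenever both are available.*

**Proof:** Choose a minimizer with the fewest setups. Suppose it contains distinct setups $a,a'$ of the same type, in periods $s\le s'$. From period $s'$ on their prices have the same increments, so $p_{a'}(t)-p_a(t)$ is constant. If this constant were nonnegative, deleting $a'$ would not increase $Z$. So it is negative. This also excludes $s=s'$, since we could then exchange the roles of $a$ and $a'$. □

Let $N$ be the network with nodes $0,\dots,T$ and the following arcs. For each setup $a=(j,s)$ and each $t\ge s$, there is an arc from $s-1$ to $t$ of length

$$K_a+\sum_{r=s}^t D_r\,p_a(r).$$

This arc stands for making the demands of periods $s,\dots,t$ at $a$. If $D_t=0$, there is also an arc of length zero from $t-1$ to $t$. Apart from this provision for idle periods, $N$ is the report's network with its zero-cost arcs contracted.

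**Theorem 2.** *If holding costs are common, a shortest path from $0$ to $T$ in $N$ solves (P), in time $O(mT^2)$.*

**Proof:** Every path describes a feasible plan whose cost is the length of the path. Conversely, take $S$ from Theorem 1. Its setups lie in distinct periods, and each is the cheapest in $S$ from its own period until just before the next setup, or until the horizon ends. Periods with no available setup have no demand, since $Z(S)$ is finite. So $Z(S)$ is the length of a path. The network is acyclic and has $O(mT^2)$ arcs, whose lengths are running sums. □

This completes the proof of the corrected theorem. The report's two structural theorems come out as by-products. Its non-splitting property follows from Section 2.1 for all costs. Under common holding costs, its Theorem 2 follows because a path never uses two facilities in one period and never produces while stock is carried in.

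For general holding costs, the report's Theorem 2 is false (see Section 4). Its proof replaces the balance equations by their sum over the facilities. This loses the constraints $b_{jt}\ge0$, and so lets stock move between facilities at no charge. In that relaxed model all stock can be held at the rate $\min_j h_{jt}$, which brings us back to common holding costs. The next theorem shows that the gap cannot be closed.

**Theorem 3.**

(i) *For any holding costs that are not common, there are nonnegative demands, production costs and setup costs for which no path in $N$ is optimal.*

(ii) *With $m$ part of the input, (P) is NP-hard, even if $D_t=K_j=1$ and $h_{jt}\in\{0,1,2\}$ for all $j,t$.*

**Proof:** (i) Choose $j,j'$ and $t<T$ with $\varepsilon=h_{jt}-h_{j't}>0$. Let $D_t=D_{t+1}=1$, and let all other demands and all setup costs be zero. Put $c_{jt}=0$ and $c_{j't}=\varepsilon/2$, and make all other production costs sufficiently large. The unique cheapest setup is then $(j,t)$ for period $t$, and $(j',t)$ for period $t+1$. So every optimal plan produces in two facilities in period $t$, which no path does.

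(ii) Let $A_1,\dots,A_m$ be sets with union $\{1,\dots,T\}$. Put $c_{jt}=t$ if $t\in A_j$, and $c_{jt}=t+1$ otherwise. Put $D_t=K_j=1$, and $h_{jt}=c_{j,t+1}-c_{jt}\in\{0,1,2\}$ for $t<T$.

Prices telescope to $p_{(j,s)}(t)=c_{jt}$ for $t\ge s$. Hence all setups may be moved to period 1 without increasing $Z$. Setting up a nonempty set $J$ of facilities in period 1 costs

$$\frac{T(T+1)}2+|J|+\Big|\{1,\dots,T\}\setminus\bigcup_{j\in J}A_j\Big| .$$

Adding a set that contains an uncovered element does not increase this quantity. The optimum is therefore $T(T+1)/2$ plus the size of a smallest cover, which is NP-hard to compute (Karp 1972). □

## 3. Solution Methodology

When holding costs differ, Theorem 3 shows that we must change the network. Unless P = NP, we must also keep some restriction on the instance. We give two such restrictions.

### 3.1 A Fixed Number of Types

**Theorem 4.** *If there are $k$ types, (P) is a shortest path problem in an acyclic network with at most $T(mT+1)^k(m+1)^k$ arcs. It is thus solvable in polynomial time for fixed $k$, and in particular for any fixed number of facilities with arbitrary unit costs.*

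**Proof:** We record the latest setup of each type. A node is a pair $(t,\sigma)$, where $0\le t\le T$ and $\sigma$ is a set of setups from periods up to $t$, with at most one of each type. There is an arc from $(t-1,\sigma)$ to $(t,\sigma')$ if $\sigma'$ arises from $\sigma$ by inserting zero or more setups of period $t$, at most one of each type. An inserted setup replaces the earlier entry of its type, if there is one. The length of the arc is the cost of the inserted setups plus $D_t\min_{a\in\sigma'}p_a(t)$.

A path from $(0,\emptyset)$ to layer $T$ that inserts the set $S$ has length at least $Z(S)$, because every $\sigma'$ on it is a subset of $S$. The set $S$ of Theorem 1 is inserted by such a path. That path has length exactly $Z(S)$, since the latest setup of each type is the cheapest of that type. Finally, each layer has at most $(mT+1)^k$ nodes, and each node has at most $(m+1)^k$ outgoing arcs. □

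### 3.2 Ranked Holding Costs

Holding costs are *ranked* if the facilities can be numbered so that

$$h_{1t}\ge h_{2t}\ge\dots\ge h_{mt}\qquad\text{for all } t<T.$$

This always holds if each facility's holding cost is constant in time.

A setup may now serve some periods, pause while other setups take over, and then resume. We let an arc jump over each pause. For $0\le u\le v\le T$, write $(u,v]$ for the periods $u+1,\dots,v$. Define $F(u,u)=0$ and, for $u<v$,

$$F(u,v)=\begin{cases}F(u,v-1)&\text{if } D_v=0,\\[2pt] \min_a\{K_a+d_a(u,v)\}&\text{if } D_v>0.\end{cases} \tag{2}$$

Here $d_a(u,v)$ is the shortest distance from $u$ to $v$ in the network that has, for each $u\le r<t\le v$, an arc from $r$ to $t$ of length

$$F(r,t-1)+D_t\,p_a(t).$$

These lengths involve $F$ only on intervals shorter than $(u,v]$.

**Theorem 5.** *If holding costs are ranked, $F(0,T)$ is the optimal value of (P), and an optimal plan can be found in time $O(mT^4)$.*

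**Proof:** Unfolding (2) assigns each positive demand to an available setup, and pays for each setup used at least once. Since setup costs are nonnegative, this gives a plan of cost at most $F(0,T)$.

For the converse, fix a minimizer $S$ of $Z$. Assign each period of positive demand to its cheapest setup in $S$, breaking ties by one fixed order of the setups.

*No four periods, in increasing order, are assigned to $a',a,a',a$ with $a\neq a'$.* Indeed, both setups would be available from the second of these periods on. From there, $p_a(t)-p_{a'}(t)$ is monotone in $t$, because the holding costs are ranked. Since $a$ is preferred to $a'$ in the second and fourth periods, it is also preferred in the third, a contradiction.

Let $C(u,v)$ be the cost of this assignment restricted to $(u,v]$, with each setup used there paid once. We prove $F(u,v)\le C(u,v)$ by induction on $v-u$. The cases $u=v$ and $D_v=0$ are immediate. Otherwise, let $a$ be the setup assigned to $v$. Let $t_1<\dots<t_n=v$ be the periods of $(u,v]$ assigned to $a$, and put $t_0=u$.

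No setup $a'$ is used in two different gaps $(t_{i-1},t_i-1]$, for that would give the pattern $a',a,a',a$. The costs of the gaps therefore add, and by induction

$$C(u,v)=K_a+\sum_{i=1}^n\big[C(t_{i-1},t_i-1)+D_{t_i}p_a(t_i)\big]\ \ge\ K_a+d_a(u,v)\ \ge\ F(u,v).$$

Hence $F(0,T)\le C(0,T)\le Z(S)$, as required.

For the running time, treat the intervals in order of length, using $d_a(u,u)=0$ and

$$d_a(u,v)=D_v\,p_a(v)+\min_{u\le r<v}\{d_a(u,r)+F(r,v-1)\}.$$

There are $O(mT^3)$ triples $(a,u,v)$, and each takes time $O(T)$. □

### 3.3 Managerial Insights

The rule of producing only when stock has run out is safe under common holding costs. Otherwise it can pay to leave stock in a facility with cheap storage while a facility with cheap production covers a peak.

The distinction also matters for the report's Lagrangean decomposition. The holding costs in its product subproblems come from multipliers that depend on both facility and period, so they need not be common or ranked. A shortest path in $N$ may then overstate the value of a subproblem, and the resulting quantity is not guaranteed to be a lower bound. The network of Theorem 4 is exact for all multipliers.

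## 4. Numerical Illustration

The following instance can be checked by hand. It has two facilities, three periods and demands $(1,10,1)$. Its costs are constant in time, and all costs and demands lie in the ranges of the report's benchmark problems.

**Table 1. Costs, and arc lengths in $N$ by periods served**

| Facility | $K_j$ | $c_j$ | $h_j$ | 1 | 2 | 3 | 1–2 | 2–3 | 1–3 |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 14 | 5 | 14 | 19 | 64 | 19 | 209 | 83 | 242 |
| 2 | 14 | 6 | 5 | 20 | 74 | 20 | 130 | 85 | 146 |

We make three observations:

1. The four ways of dividing the horizon have least costs $19+64+19=102$, $19+83=102$, $130+19=149$ and $146$. The shortest path in $N$ has length **102**.
2. Let facility 2 make two units in period 1, for periods 1 and 3, and let facility 1 make ten units in period 2. This plan costs $(14+12+10)+(14+50)=$ **100**. Every plan with the two properties in the report's Theorem 2 corresponds to a path in $N$. So both that theorem and the report's algorithm fail on this instance.
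3. Recursion (2) finds the cheaper plan. We have $F(1,2)=64$, and for $a=(2,1)$ the path $0\to1\to3$ gives $14+6+(64+16)=100$.
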